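\documentclass[english]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\cD{\mathcal{D}}
\newcommand\cF{\mathcal{F}}
\newcommand\cP{\mathcal{P}}
\newcommand\bE{\mathbb{E}}
\newcommand\bR{\mathbb{R}}
\newcommand\MT{\mathsf{MT}}
\newcommand\dopt{\psi_{\mathrm{lim}}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\mcov}{MCov}

\title{Stretched Brownian Motion: an elementary proof of the convergence of
dual optimising sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(\mu,\nu)$ be an irreducible pair of probabilities on $\bR^d$ in convex
order. Schachermayer and Siorpaes proved that normalised optimising sequences
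for the dual problem of Stretched Brownian Motion converge to the dual
optimiser in $\nu$-measure, and in $L^1(\nu)$ if the support of $\mu$ is a
compact subset of the relative interior of the convex hull of the support of
$\nu$. We give a short proof of their full theorem, in which both modes of
convergence come from the same application of Fatou's lemma. It uses no
stochastic calculus, no duality theorem and no property of the primal
optimiser.
\end{abstract}

\section{Introduction}

Vanilla option prices determine the law of an asset price at the quoted
maturities, and a calibrated model has to join two consecutive laws $\mu,\nu$ by
a martingale. The Bass local volatility model \cite{CH21} chooses the martingale
closest to Brownian motion. This is the Stretched Brownian Motion, which solves
the Martingale Benamou--Brenier problem of \cite{BBHK20,HT19}.

Backhoff-Veraguas, Beiglb\"ock, Schachermayer and Tschiderer \cite{BBST23}
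describe this martingale through a convex function which solves a dual problem,
and which they obtain as the limit of an optimising sequence. Limits of dual
potentials also appear in the analysis of martingale Sinkhorn algorithms
\cite{HJLOP,Mar26}. The convergence established in \cite{BBST23} leaves out the
relative boundary of the convex hull of the support of $\nu$, a set which $\nu$
can charge. Schachermayer and Siorpaes \cite{SS25} settled what happens there,
and the purpose of this note is to give a simpler proof of their theorem.

\medskip
We keep the notation of \cite{SS25}. We write $\cP_2(\bR^d)$ for the
probabilities on $\bR^d$ with finite second moment, $\cP_2^x(\bR^d)$ for those
among them with barycentre $x$, and $\gamma$ for the standard Gaussian law. Let
$\mu,\nu\in\cP_2(\bR^d)$ be in convex order, $\mu\leq_c\nu$. The set
$\MT(\mu,\nu)$ of martingale transports consists of the couplings
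$\pi(dx,dy)=\mu(dx)\pi_x(dy)$ of $\mu$ and $\nu$ with $\pi_x\in\cP_2^x(\bR^d)$
for $\mu$ a.e.~$x$. The pair $(\mu,\nu)$ is \emph{irreducible} if, whenever
$A,B$ are Borel with $\mu(A),\nu(B)>0$, some martingale transport charges
$A\times B$. Throughout, $C$ is the closed convex hull of the support
$\spt(\nu)$, and $I:=\ri(C)$ is its relative interior.

Let $\mcov(p,\gamma)$ be the supremum of $\bE\langle Y,Z\rangle$ over all pairs
with $Y\sim p$ and $Z\sim\gamma$. The joint law $\pi^{SBM}$ of the endpoints of
the Stretched Brownian Motion solves the primal problem
\begin{equation}\label{eq:primal}
P(\mu,\nu):=\sup_{\pi\in\MT(\mu,\nu)}\int\mcov(\pi_x,\gamma)\,\mu(dx).
\end{equation}
For a convex (Borel) function $\psi:\bR^d\to(-\infty,\infty]$ put
\begin{equation}\label{eq:phi}
\varphi^\psi(x):=\inf_{p\in\cP_2^x(\bR^d)}\Big(\int\psi\,dp-\mcov(p,\gamma)\Big)
=\inf_{\substack{Y\in L^2,\ \bE Y=x\\ Z\sim\gamma}}
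\bE\big[\psi(Y)-\langle Y,Z\rangle\big],
\end{equation}
where the pair $(Y,Z)$ may be defined on any probability space. Fix, once and
for all, an arbitrary $\pi\in\MT(\mu,\nu)$. The dual problem is
\begin{equation}\label{eq:dual}
D:=\inf_{\substack{\psi\text{ convex}\\ \mu(\psi<\infty)=1}}\cD(\psi),
\qquad
\cD(\psi):=\int\Big(\int\psi\,d\pi_x-\varphi^\psi(x)\Big)\mu(dx).
\end{equation}
The integrand of $\cD(\psi)$ takes values in $[0,\infty]$, because the choice
$Y=x$ in \eqref{eq:phi} and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\varphi^\psi(x)\leq\psi(x)\leq\int\psi\,d\pi_x\qquad\text{for $\mu$ a.e.~}x.
\end{equation}
Among the convex, $\mu$ a.s.~finite functions, $\psi$ is a \emph{dual optimiser}
if $\cD(\psi)=D$, and $(\psi_n)_n$ is a \emph{dual optimising sequence} if
$\cD(\psi_n)\to D$.

Here is the theorem. As in \cite{SS25}, its hypotheses include the
normalisation which \cite[Section~7]{BBST23} achieves by adding affine
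functions. The space $L^0(\nu)$ of $\nu$ a.s.~finite functions carries the
topology of convergence in $\nu$-measure, and $K\Subset I$ says that
$K\subseteq I$ is compact.

\begin{theorem}[{\cite[Theorem 1]{SS25}}]\label{thm:main}
Let $\mu\leq_c\nu$ be an irreducible pair in $\cP_2(\bR^d)$. Let
$(\psi_n)_n$ be a dual optimising sequence with $\psi_n\geq0$, and let
$\dopt\geq0$ be a lower semicontinuous dual optimiser. Suppose that
$\psi_n\to\dopt$ pointwise on $I\cup C^c$. Then:
\begin{enumerate}
\item $\dopt\in L^0(\nu)$, and $\psi_n\to\dopt$ in $L^0(\nu)$;
\item for every $y\in\bR^d$,
\begin{equation}\label{eq:liminf}
\liminf_n\psi_n(y)\geq\dopt(y);
\end{equation}
\item if $\spt(\mu)\Subset I$, then $\dopt\in L^1(\nu)$ and $\psi_n\to\dopt$ in
$L^1(\nu)$.
\end{enumerate}
\end{theorem}

The statement in \cite{SS25} also assumes $\mu(\ri\{\dopt<\infty\})=1$, which we
will not use.

The only earlier proof we know of is the original one. It first treats the case
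$\spt(\mu)\Subset I$, where the main point is the inequality
$\limsup_n\int\varphi^{\psi_n}d\mu\leq\int\varphi^{\dopt}d\mu$. This is obtained
by stopping a family of Stretched Brownian Motions when they leave compact
subsets of $I$. It relies on two results of \cite{BBST23}: these processes do
not reach the boundary before the terminal time, and $\pi_x^{SBM}$ attains
$\varphi^{\dopt}(x)$. The general case is then reduced to the compact one, by
showing that irreducibility and primal and dual optimality survive the
conditioning of $\mu$.

We retain from \cite{SS25} the idea of combining \eqref{eq:liminf} with an upper
bound on $\varphi^{\psi_n}$, found by testing \eqref{eq:phi} with laws which
live inside $I$ and are smaller in convex order. Two changes remove the rest of
the construction. First, we prove the upper bound at a single point $x$,
starting from an arbitrary competitor, and for this a conditional expectation
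with finitely many values suffices. Second, we subtract the distance between
$\psi_n$ and $\dopt$ from the integrand of $\cD(\psi_n)$ before applying Fatou's
lemma, as in the classical proof of the Riesz--Scheff\'e lemma (see
e.g.~\cite{Nov72}). Since that integrand is nonnegative, truncating the distance
at $1$ gives convergence in measure directly, with no localisation.

\section{Proof of Theorem \ref{thm:main}}\label{se:main}

Besides basic probability theory, we use three facts about a convex set
$K\subseteq\bR^d$ \cite[Theorems 6.1, 6.3 and 11.6]{Roc70}:
\begin{itemize}
\item[(R1)] if $x\in\ri(K)$, $y\in\overline K$ and $0\leq t<1$, then
$(1-t)x+ty\in\ri(K)$;
\item[(R2)] $\ri(\overline K)=\ri(K)$;
\item[(R3)] at each point of $K\setminus\ri(K)$ there is a supporting hyperplane
of $K$ which does not contain $K$.
\end{itemize}
The first lemma is the pointwise upper bound announced above.

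\begin{lemma}\label{le:usc}
Let $\psi_n,\psi:\bR^d\to[0,\infty]$ be convex, with $\psi$ lower semicontinuous
and $I\subseteq\{\psi<\infty\}\subseteq C$. If $\psi_n\to\psi$ pointwise on $I$,
then
\[
\limsup_n\varphi^{\psi_n}(x)\leq\varphi^\psi(x)\qquad\text{for all }x\in I.
\]
\end{lemma}

Irreducibility enters only through the second lemma. It is known
(cf.~\cite[Appendix~D]{BBST23}) and is taken for granted in \cite{SS25}; we
include a direct argument to keep the note self-contained.

\begin{lemma}\label{le:interior}
If $(\mu,\nu)$ is irreducible, then $\mu(I)=1$.
\end{lemma}

Both lemmas are proved in Section~\ref{se:lemmas}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\psi:=\dopt$.

\medskip
\emph{Finiteness.}
For $q:=\frac12|\cdot|^2$, the inequality $\langle y,z\rangle\leq q(y)+q(z)$
gives $\varphi^q\geq-d/2$, so $D\leq\cD(q)<\infty$. Discarding finitely many
terms, we may thus assume that $\cD(f)<\infty$ for every
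$f\in\{\psi,\psi_1,\psi_2,\dots\}$. By \eqref{eq:jensen}, for each such $f$,
\begin{equation}\label{eq:finite}
\int f\,d\pi_x\ \text{ and }\ \varphi^f(x)\ \text{ are finite for $\mu$ a.e.~}x.
\end{equation}
As $\nu=\int\pi_x\,\mu(dx)$, it follows that $\psi,\psi_n\in L^0(\nu)$. The
convex set $C\cap\{\psi<\infty\}$ therefore has full $\nu$-measure, so its
closure is $C$. By (R2), $\psi$ is finite on $I$.

\medskip
\emph{The inequality \eqref{eq:liminf}.}
This step is standard in the theory of epi-convergence,
cf.~\cite[Theorem~7.17]{RW98}. Outside $C$ the inequality holds by assumption.
For $y\in C$, pick $x\in I$ and $t\in(0,1)$. By (R1) and convexity,
\[
\psi\big((1-t)x+ty\big)=\lim_n\psi_n\big((1-t)x+ty\big)
\leq(1-t)\psi(x)+t\liminf_n\psi_n(y).
\]
Since $\psi(x)<\infty$ and $\psi$ is lower semicontinuous, letting $t\uparrow1$
gives \eqref{eq:liminf}.

\medskip
\emph{The Fatou argument.}
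The remaining claims concern only the values of $\psi$ on $C$, so we redefine
$\psi:=\infty$ on $C^c$. The new function is convex and lower semicontinuous. As
$\mu(C)=\nu(C)=1$, it is $\mu$ a.s.~finite and $\int\psi\,d\pi_x$ is $\mu$
a.e.~unchanged, while $\varphi^\psi$ can only increase. Hence $\psi$ is still a
dual optimiser, and now Lemma~\ref{le:usc} applies.

Let $c\in\{1,\infty\}$ and, using \eqref{eq:finite}, define $\nu$ a.e.~and $\mu$
a.e.~respectively
\[
e_n:=|\psi_n-\psi|\wedge c,\qquad
G_n(x):=\int(\psi_n-e_n)\,d\pi_x-\varphi^{\psi_n}(x).
\]
We have
\begin{equation}\label{eq:lower}
\psi_n-e_n\ \geq\ 2(\psi_n\wedge\psi)-\psi\ \geq\ -\psi\qquad\nu\text{ a.e.},
\end{equation}
and by \eqref{eq:liminf} the middle term tends to $\psi$, $\nu$ a.e. For $\mu$
a.e.~$x$ these statements also hold $\pi_x$ a.e., and $\psi\in L^1(\pi_x)$, so
Fatou's lemma gives $\liminf_n\int(\psi_n-e_n)\,d\pi_x\geq\int\psi\,d\pi_x$.
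Together with Lemmas \ref{le:usc} and \ref{le:interior}, this yields
\begin{equation}\label{eq:G}
\liminf_nG_n(x)\geq\int\psi\,d\pi_x-\varphi^\psi(x)
\qquad\text{for $\mu$ a.e.~}x.
\end{equation}
Suppose that the $G_n$, for large $n$, have a common $\mu$-integrable lower
bound. Then \eqref{eq:G} and Fatou's lemma under $\mu$ give
\[
D=\cD(\psi)\leq\liminf_n\int G_n\,d\mu
=\liminf_n\Big(\cD(\psi_n)-\int e_n\,d\nu\Big)
=D-\limsup_n\int e_n\,d\nu,
\]
that is, $\int e_n\,d\nu\to0$. It remains to exhibit the lower bound.

\medskip
\emph{Convergence in $L^0(\nu)$.}
Take $c=1$. Then $G_n\geq-1$ by \eqref{eq:jensen}. Hence
$\int|\psi_n-\psi|\wedge1\,d\nu\to0$, which is convergence in $\nu$-measure.

\medskip
\emph{Convergence in $L^1(\nu)$ when $\spt(\mu)\Subset I$.}
Take $c=\infty$. By compactness, $\spt(\mu)$ is covered by finitely many
simplices with vertices in $I$. At each vertex $\psi_n\to\psi<\infty$, so by
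convexity there is $M<\infty$ such that $\psi,\psi_n\leq M$ on $\spt(\mu)$ for
all large $n$. By \eqref{eq:jensen}, also $\varphi^\psi,\varphi^{\psi_n}\leq M$
holds $\mu$ a.e. From \eqref{eq:dual} and \eqref{eq:lower} we get
\[
\int\psi\,d\nu\leq\cD(\psi)+M<\infty,
\qquad
G_n(x)\geq-\int\psi\,d\pi_x-M.
\]
The first inequality shows that $\psi\in L^1(\nu)$, and hence that the lower
bound in the second is $\mu$-integrable. Thus $\int|\psi_n-\psi|\,d\nu\to0$.
\end{proof}

\begin{remark}
The argument also gives the exact condition for convergence in mean. Under the
hypotheses of Theorem~\ref{thm:main}, and with no assumption on $\spt(\mu)$,
\[
\dopt\in L^1(\nu)\text{ and }\psi_n\to\dopt\text{ in }L^1(\nu)
\iff
\dopt\in L^1(\mu)\text{ and }\psi_n\to\dopt\text{ in }L^1(\mu).
\]
Indeed, if the right-hand side holds, then
$\int\psi\,d\nu\leq\cD(\psi)+\int\psi\,d\mu<\infty$. We can then take $c=\infty$
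and apply Fatou's lemma to $G_n(x)+\psi_n(x)\geq-\int\psi\,d\pi_x$; the
additional term $\int\psi\,d\mu$ appears on both sides and cancels. Conversely,
if the left-hand side holds, then the upper bound in
$0\leq\psi_n(x)\leq\int\psi_n\,d\pi_x$ converges in $L^1(\mu)$. So a tail of
$(\psi_n)_n$ is uniformly $\mu$-integrable, and it converges to $\dopt$ on $I$,
hence $\mu$ a.e.
\end{remark}

\begin{remark}
Beiglb\"ock, Hasenbichler and Pammer \cite[Lemma~1.4]{BHP26} have shown that for
$d\geq2$ the value $\cD(\psi)$ can depend on $\pi$ when $\psi\notin L^1(\nu)$.
This does not affect the proof above, which works for each $\pi$ and never
changes it. They state the dual problem with the functional
\[
\overline{\cD}(\psi):=\sup_{\kappa\in\MT(\mu,\nu)}
\int\Big(\int\psi\,d\kappa_x-(\psi^**\gamma)^*(x)\Big)\mu(dx),
\]
whose infimum is $P(\mu,\nu)$; here $\psi^*$ is the convex conjugate.
Theorem~\ref{thm:main} covers this formulation too. Take $\pi=\pi^{SBM}$. The
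choice $p=\pi_x$ in \eqref{eq:phi} gives $P(\mu,\nu)\leq\cD$, and Fenchel's
inequality gives $(\psi^**\gamma)^*\leq\varphi^\psi$, whence
$\cD\leq\overline{\cD}$. So optimisers and optimising sequences for
$\overline{\cD}$ are also such for $\cD$.
\end{remark}

\section{Proofs of the lemmas}\label{se:lemmas}

\begin{proof}[Proof of Lemma \ref{le:usc}]
Fix $x\in I$ and a pair $(Y,Z)$ as in \eqref{eq:phi} with $\bE\psi(Y)<\infty$;
in particular $Y\in C$ a.s. Choose an increasing sequence of finite
$\sigma$-algebras $(\cF_k)_k$ whose union generates $\sigma(Y)$, and put
\[
Y_k:=\tfrac1k\,x+\big(1-\tfrac1k\big)\,\bE[Y\mid\cF_k].
\]
Then $\bE Y_k=x$, and $Y_k\to Y$ in $L^2$ by martingale convergence. Convexity
and Jensen's inequality give
\[
\bE\psi(Y_k)\leq\tfrac1k\,\psi(x)+\big(1-\tfrac1k\big)\bE\psi(Y)\leq\bE\psi(Y).
\]
Almost surely, $\bE[Y\mid\cF_k]$ takes finitely many values, all in the closed
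convex set $C$. By (R1), $Y_k$ takes finitely many values, all in $I$. Pointwise
convergence on $I$ thus implies $\lim_n\bE\psi_n(Y_k)=\bE\psi(Y_k)$. Using
$(Y_k,Z)$ as a competitor for $\varphi^{\psi_n}(x)$, we obtain
\[
\limsup_n\varphi^{\psi_n}(x)\leq\bE\psi(Y_k)-\bE\langle Y_k,Z\rangle
\leq\bE\psi(Y)-\bE\langle Y_k,Z\rangle.
\]
Let $k\to\infty$, and then take the infimum over $(Y,Z)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:interior}]
For any $\kappa\in\MT(\mu,\nu)$ and $\mu$ a.e.~$x$, the law $\kappa_x$ is
carried by $C$ and has barycentre $x$. Hence $x\in C$, and $\kappa_x$ is carried
by every supporting hyperplane of $C$ at $x$. In particular $\mu(C)=1$.

Let $B$ be an open ball with rational centre and radius such that $\nu(B)>0$.
Let $A_B$ be the set of points of $C$ at which some supporting hyperplane of $C$
misses $B$. This set is closed, since unit normals have convergent subsequences
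and $B$ is open. By the first paragraph, $\kappa(A_B\times B)=0$ for all
$\kappa\in\MT(\mu,\nu)$, so irreducibility forces $\mu(A_B)=0$.

By (R3), at each $x\in C\setminus I$ there is a supporting hyperplane which does
not contain $C$. It misses a point of $\spt(\nu)$, and hence one of the balls
$B$. The countably many null sets $A_B$ therefore cover $C\setminus I$.
\end{proof}

\end{document}
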